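# A Short Proof of Variability Collapse on the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The deepest features of a well-trained classifier tend to cluster around their class means. Tirer, Huang and Niles-Weed (2023) explained this behavior in a regularized unconstrained features model. They proved that the ratio of within-class to between-class variability decreases along gradient flow on the "central path". In this paper, we derive their theorem from a single identity for the gradient. Apart from weight decay, the velocity of the class means is a positive definite matrix times the means, and the velocity of the deviations from the means is a negative semidefinite matrix times the deviations. The theorem follows by differentiating two squared norms. The same identity gives explicit convergence rates, extends the depthwise version of the result to every value of the proximity parameter, and shortens the analysis of the near-collapse regime.

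## 1. Introduction

When a deep classifier is trained after it already fits its training labels, its last-layer features develop a simple geometry, known as "neural collapse" (NC) (Papyan et al., 2020). Its first component, NC1, is the decay of the variability within each class relative to the variability between classes.

Much of the theory of NC uses the unconstrained features model (UFM) of Mixon et al. (2020), in which the features are optimized directly. For the mean squared error (MSE) loss, Han et al. (2022) introduced the central path, where the classifier is optimal for the current features, and analyzed a renormalized gradient flow on it. Tirer et al. (2023) handled the unmodified flow with regularization. Their main theorem (Theorem 4.1 there) states that an NC1 metric strictly decreases, and it separates the behavior of the within- and between-class variability. Kothapalli et al. (2023) later studied this metric for a graph-based UFM.

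The proof of Tirer et al. (2023), which is the only one we know, works with covariance matrices. It rewrites the loss in terms of them, differentiates it entry by entry through a matrix inverse, derives evolution equations for three covariance matrices, and applies trace inequalities. In this paper, we work with the features themselves, and these computations become unnecessary.

Two of our ingredients are known. The first is that an optimal last layer may be held fixed when the loss is differentiated. This is the envelope principle behind variable projection (Golub & Pereyra, 1973), used for neural networks by Marion & Berthier (2023) and Galashov et al. (2025). The second is the splitting of MSE dynamics into class means and deviations. It appears in Seleznova et al. (2023), who obtain an equation of the same form as ours for the deviations, with a classifier that is trained jointly with the features. Our observation is that on the central path the equation for the means also has a definite sign.

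Our main contributions are as follows:

- We give a short, self-contained proof of the main theorem of Tirer et al. (2023), and add explicit rates of convergence to zero.
- We show that their proximal model reduces the NC1 metric for every value of the proximity parameter. Their result requires this parameter to be sufficiently large.
- We recover their two perturbation theorems with brief proofs.

## 2. Background

Consider $K\ge2$ classes with $n\ge 2$ samples each. The features $h_{k,i}\in\mathbb R^d$, ordered by class, are the columns of $H\in\mathbb R^{d\times Kn}$, and the label matrix is $Y=I_K\otimes \mathbf 1_n^\top$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order.

For $\lambda_W>0$ and $\lambda_H\ge0$, the UFM objective is

$$
f_0(W,H)=\frac1{2Kn}\|WH-Y\|^2+\frac{\lambda_W}{2K}\|W\|^2+\frac{\lambda_H}{2Kn}\|H\|^2, \tag{1}
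$$

where $W\in\mathbb R^{K\times d}$. For fixed $H$ this is a ridge regression, with solution

$$
W^*(H)=YH^\top(HH^\top+n\lambda_WI)^{-1}.
$$

The loss on the central path is the smooth function $\mathcal L(H):=f_0(W^*(H),H)$.

The following result is used only to identify the base point in Theorem 5.2.

**Theorem 2.1** (from Theorem 3.1 in Tirer & Bruna, 2022). *Let $d\ge K$ and $0<c:=\sqrt{\lambda_H\lambda_W}<1$. Every global minimizer of (1) has $H=\sqrt\rho\,RY$, where $\rho=(1-c)\sqrt{\lambda_W/\lambda_H}$ and $R\in\mathbb R^{d\times K}$ satisfies $R^\top R=I_K$.*

## 3. Problem Setup

Tirer et al. (2023) model the passage from the features $H_0$ of one layer to those of the next by

$$
\min_{W,H}\ f(W,H;H_0):=f_0(W,H)+\frac{\beta}{2Kn}\|H-H_0\|^2,\qquad \beta>0. \tag{2}
$$

Minimizers exist because $f$ is coercive. With $V:=-Kn\nabla\mathcal L$, each of them satisfies $W=W^*(H)$ and

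$$
\beta(H-H_0)=V(H). \tag{3}
$$

This is an implicit Euler step of length $1/\beta$ for the gradient flow

$$
\dot H_t=V(H_t). \tag{4}
$$

The flow exists for all $t\ge0$, since $\int_0^t\|\dot H_s\|^2ds\le Kn\mathcal L(H_0)$ rules out escape to infinity in finite time.

## 4. Monotonicity of the Within-Class Variability

Let $\overline h_k$ be the class means and $\overline h_G$ the global mean. The within- and between-class covariance matrices are

$$
\Sigma_W=\frac1{Kn}\sum_{k,i}(h_{k,i}-\overline h_k)(h_{k,i}-\overline h_k)^\top,\qquad
\Sigma_B=\frac1K\sum_k(\overline h_k-\overline h_G)(\overline h_k-\overline h_G)^\top .
$$

When $\Sigma_B\ne0$, the NC1 metric is $\widetilde{NC}_1:=\operatorname{Tr}\Sigma_W/\operatorname{Tr}\Sigma_B$.

We now state the main result, which is proved in Appendix A. Its three items are Theorem 4.1 of Tirer et al. (2023), and the bound (5) is an addition.

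**Theorem 4.1.** *Let $\lambda_W>0$ and $\lambda_H\ge0$, and let $\Sigma_W(H_0)$ and $\Sigma_B(H_0)$ be nonzero. Along the flow (4):*

- *$\widetilde{NC}_1(H_t)$ is strictly decreasing and tends to zero.*
- *$e^{2\lambda_Ht}\operatorname{Tr}\Sigma_W(H_t)$ is nonincreasing. Hence $\operatorname{Tr}\Sigma_W(H_t)$ decays exponentially if $\lambda_H>0$.*
- *$e^{2\lambda_Ht}\operatorname{Tr}\Sigma_B(H_t)$ is strictly increasing.*

*Moreover, with $\kappa:=\lambda_W/(\lambda_W+\|H_0\|_{op}^2/n)^2$,*

$$
0<\frac{\widetilde{NC}_1(H_t)}{\widetilde{NC}_1(H_0)}\le\min\left\{(1+4\kappa t)^{-1/2},\ e^{-2\min\{\kappa,\lambda_H\}t}\right\}. \tag{5}
$$

**Remark.** The condition $\Sigma_B(H_0)\neq0$ is implicit in the original statement and is used in its proof. Without it the metric is undefined, and equation (9) below shows that $\Sigma_B$ stays zero.

The original proof establishes the monotonicity statements, and Appendix A.1 replaces all of it. Convergence of the ratio to zero needs one more estimate, because the factors $e^{2\lambda_Ht}$ in the last two items cancel. That estimate is given in Appendix A.2.

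The argument also applies directly to the discrete step (3), without letting $\beta\to\infty$. This gives the following result, proved in Appendix B.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for every $\beta>0$, every global minimizer $(W,H)$ of (2) satisfies*

$$
\operatorname{Tr}\Sigma_W(H)\le\theta^2\operatorname{Tr}\Sigma_W(H_0),\qquad
\operatorname{Tr}\Sigma_B(H)>\theta^2\operatorname{Tr}\Sigma_B(H_0),
$$

*where $\theta=\beta/(\beta+\lambda_H)$. In particular, $\widetilde{NC}_1(H)<\widetilde{NC}_1(H_0)$.*

Corollary 4.2 of Tirer et al. (2023) gives the last inequality for $\beta$ above an unspecified threshold that depends on $H_0$.

## 5. Linearization Near Collapse

We next consider how a perturbation of the input of (2) passes to its minimizer. The two results of this section are Theorems 5.1 and 5.2 of Tirer et al. (2023), and neither is needed for Section 4. The first is proved in Appendix C.

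**Theorem 5.1.** *Let $H_0$ and $H_0+\delta H_0$ range over a fixed bounded set. For all sufficiently large $\beta$, the corresponding minimizers $(W,H)$ and $(W+\delta W,H+\delta H)$ of (2) are unique, and*

$$
\operatorname{vec}\delta H=F\operatorname{vec}\delta H_0+O\big(\beta^{-2}\|\delta H_0\|+\beta^{-1}\|\delta H_0\|^2\big),
$$

*where*

$$
F=I-\frac{\lambda_H}\beta I-\frac1\beta I_{Kn}\otimes W^\top W+\frac1\beta J^\top\big(HH^\top\otimes I_K+n\lambda_WI\big)^{-1}J .
$$

*Here $\operatorname{vec}$ stacks columns, and $J$ is the matrix of the map $\mathcal J(\Delta)=(WH-Y)\Delta^\top+W\Delta H^\top$.*

Partition $F$ into blocks $F_{k,l}\in\mathbb R^{dn\times dn}$ according to the classes. At a collapsed input their singular values are explicit, as proved in Appendix D.

**Theorem 5.2.** *Let $d>K$, $0<\lambda_H\lambda_W<1$ and $\beta>\sqrt{\lambda_H/\lambda_W}$. Let $H_0$ be the features matrix of a global minimizer of (1). Then $F_{k,k}$ has full rank, $F_{k,l}$ has rank one for $k\neq l$, and*

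$$
\sigma_{\max}(F_{k,k})=1,\qquad
\sigma_{\min}(F_{k,k})=1-\frac1\beta\sqrt{\frac{\lambda_H}{\lambda_W}},\qquad
\sigma_{\max}(F_{k,l})=\frac{2\lambda_H}\beta\big(1-\sqrt{\lambda_H\lambda_W}\big).
$$

## 6. Conclusion

Apart from a common shrinkage due to weight decay, gradient flow on the central path expands the class means and contracts the deviations from them. Both effects can be read from the gradient, and together they give the decrease of the NC1 metric. The argument uses the MSE loss and the optimality of the classifier. It does not address other losses or joint gradient flow in $(W,H)$.

## References

Galashov, A., Da Costa, N., Xu, L., Hennig, P., and Gretton, A. Closed-form last layer optimization. arXiv:2510.04606, 2025.

Golub, G. H. and Pereyra, V. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10(2):413–432, 1973.

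Han, X. Y., Papyan, V., and Donoho, D. L. Neural collapse under MSE loss: Proximity to and dynamics on the central path. In *ICLR*, 2022.

Kothapalli, V., Tirer, T., and Bruna, J. A neural collapse perspective on feature evolution in graph neural networks. In *NeurIPS*, 2023.

Marion, P. and Berthier, R. Leveraging the two-timescale regime to demonstrate convergence of neural networks. In *NeurIPS*, 2023.

Mixon, D. G., Parshall, H., and Pi, J. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.

Seleznova, M., Weitzner, D., Giryes, R., Kutyniok, G., and Chou, H.-H. Neural (tangent kernel) collapse. In *NeurIPS*, 2023.

Tirer, T. and Bruna, J. Extended unconstrained features model for exploring deep neural collapse. In *ICML*, PMLR 162:21478–21505, 2022.

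Tirer, T., Huang, H., and Niles-Weed, J. Perturbation analysis of neural collapse. In *ICML*, PMLR 202:34301–34329, 2023. arXiv:2210.16658.

## Appendix A. Proof of Theorem 4.1

### A.1. Monotonicity

Write $H=XY+D$, where $X:=\frac1nHY^\top$ holds the class means and $D$ holds the deviations from them. Since $YY^\top=nI$, we have $DY^\top=0$. Let $B:=X(I-\frac1K\mathbf 1_K\mathbf 1_K^\top)$ hold the centered means. Then

$$
\operatorname{Tr}\Sigma_W=\frac{\|D\|^2}{Kn},\qquad \operatorname{Tr}\Sigma_B=\frac{\|B\|^2}{K}.
$$

Set

$$
S:=\tfrac1nDD^\top+\lambda_WI\succ0,\qquad A:=\tfrac1nHH^\top+\lambda_WI=XX^\top+S.
$$

The optimal classifier is then $W=W^*(H)=X^\top A^{-1}$.

**Lemma A.1.** *With the positive definite matrix $G:=A^{-1}SA^{-1}$,*

$$
V(H)=GXY-W^\top WD-\lambda_HH. \tag{6}
$$

*Proof.* Since $\nabla_Wf_0$ vanishes at $W^*(H)$, the chain rule gives

$$
V(H)=-Kn\nabla_Hf_0(W,H)=W^\top(Y-WH)-\lambda_HH. \tag{7}
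$$

Substitute $Y-WH=(I-WX)Y-WD$, and note that

$$
W^\top(I-WX)=A^{-1}X-A^{-1}XX^\top A^{-1}X=A^{-1}(A-XX^\top)A^{-1}X=GX. \tag{8}
$$

This proves (6). ∎

Multiplying (6) on the right by $Y^\top/n$ gives $\dot X=(G-\lambda_HI)X$ along the flow. Centering is a right multiplication, and $\dot D=\dot H-\dot XY$. Therefore

$$
\dot B=(G-\lambda_HI)B,\qquad \dot D=-(W^\top W+\lambda_HI)D. \tag{9}
$$

Along a given trajectory these are homogeneous linear equations with continuous coefficients. Thus $B$ and $D$, which start nonzero, never vanish. By (9),

$$
\begin{aligned}
\frac d{dt}\big(e^{2\lambda_Ht}\|D\|^2\big)&=-2e^{2\lambda_Ht}\|WD\|^2\le0,\\
\frac d{dt}\big(e^{2\lambda_Ht}\|B\|^2\big)&=2e^{2\lambda_Ht}\langle B,GB\rangle>0.
\end{aligned} \tag{10}
$$

These are the second and third items of the theorem. Taking the ratio shows that $\widetilde{NC}_1=\|D\|^2/(n\|B\|^2)$ is positive and strictly decreasing. ∎

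The derivatives in (10) agree with the trace expressions that Tirer et al. (2023) reach at the end of their computation.

### A.2. Convergence to Zero

Let $a(t)\ge\lambda_W$ be the largest eigenvalue of $A$, and put $q:=a^2/\lambda_W$, so that $q(0)=1/\kappa$. Since $G\succeq\lambda_WA^{-2}\succeq I/q$, (10) yields

$$
\widetilde{NC}_1(H_t)\le\widetilde{NC}_1(H_0)\exp\Big(-2\int_0^t\frac{ds}{q(s)}\Big). \tag{11}
$$

It remains to bound $q$. By (7) and the normal equation $(Y-WH)H^\top=n\lambda_WW$,

$$
\dot A=2\lambda_WW^\top W-2\lambda_H(A-\lambda_WI).
$$

The function $a$ is locally Lipschitz. At a time $t$ where it is differentiable, let $v$ be a unit eigenvector of $A(t)$ for $a(t)$. Then $\dot a=v^\top\dot Av$, because $s\mapsto a(s)-v^\top A(s)v$ is nonnegative and vanishes at $t$. Also, $\|Wv\|^2=\|X^\top v\|^2/a^2\le(a-\lambda_W)/a^2$. Hence, almost everywhere,

$$
\dot q=\frac{2a\dot a}{\lambda_W}\le4\Big(1-\frac{\lambda_W}a\Big)(1-\lambda_Hq).
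$$

In particular, $q(t)\le1/\kappa+4t$. If $\lambda_H>0$, then $q$ cannot increase while it exceeds $1/\lambda_H$, so also $q(t)\le\max\{1/\kappa,1/\lambda_H\}$. Inserting these bounds in (11) proves (5), and with it the convergence to zero. ∎

## Appendix B. Proof of Theorem 4.2

We use the notation of Appendix A at the minimizer, with subscript $0$ for the input. Put $\gamma:=\beta+\lambda_H$. By (3) and (6),

$$
\beta X_0=(\gamma I-G)X,\qquad \beta B_0=(\gamma I-G)B,\qquad \beta D_0=(\gamma I+W^\top W)D. \tag{12}
$$

The last equation gives $\|D\|\le\theta\|D_0\|$, and the middle one gives $B\neq0$. We claim that

$$
X^\top G^2X\preceq\gamma X^\top GX. \tag{13}
$$

Centering (13) on both sides and taking traces gives $\|GB\|^2\le\gamma\langle B,GB\rangle$. Then

$$
\beta^2\|B_0\|^2=\gamma^2\|B\|^2-2\gamma\langle B,GB\rangle+\|GB\|^2<\gamma^2\|B\|^2,
$$

which proves the theorem.

To prove (13), we test global optimality against a reflection, as in the orthogonal Procrustes problem. Let

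$$
N:=I-WX=I-X^\top A^{-1}X,\qquad T:=I+\gamma^{-1}WW^\top .
$$

We have $N\succ0$ because $XX^\top\prec A$. For a unit vector $u\in\mathbb R^K$, set

$$
Q:=I-2uu^\top,\qquad \Delta:=-2\gamma^{-1}W^\top T^{-1}uu^\top.
$$

Replace $(W,X,D)$ by $(QW,X+\Delta,D)$. The terms of $2Kf$ that change become

$$
\|Q-W(X+\Delta)\|^2+\lambda_H\|X+\Delta\|^2+\beta\|X+\Delta-X_0\|^2 .
$$

Write $Q-W(X+\Delta)=N+(Q-I-W\Delta)$ and expand. By (8) and (12), $W^\top N=\gamma X-\beta X_0$, so the change in $2Kf$ is

$$
2\langle N,Q-I\rangle+\|Q-I-W\Delta\|^2+\gamma\|\Delta\|^2 .
$$

Here $Q-I-W\Delta=-2T^{-1}uu^\top$ and $\gamma\|\Delta\|^2=4u^\top(T^{-1}-T^{-2})u$. The change therefore equals $4u^\top(T^{-1}-N)u$.

By optimality this is nonnegative for every $u$, so $N\preceq T^{-1}$. Inverting gives $T\preceq N^{-1}$, and hence $NTN\preceq N$, that is,

$$
NWW^\top N\preceq\gamma(I-N)N.
$$

This is (13), since $GX=W^\top N$ and $X^\top GX=(I-N)N$. ∎

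## Appendix C. Proof of Theorem 5.1

Comparing a minimizer with its input gives $\beta\|H-H_0\|^2\le2Kn\mathcal L(H_0)$. Thus, for $\beta\ge1$, all the minimizing features lie in a fixed ball. On this ball $V$ has a Lipschitz constant $\ell$ and bounded second derivatives. By (3),

$$
\delta H=\delta H_0+\beta^{-1}\big(V(H+\delta H)-V(H)\big).
$$

For $\beta\ge2\ell$ this gives $\|\delta H\|\le2\|\delta H_0\|$, which implies uniqueness. It also gives $\|\delta H-\delta H_0\|\le2\ell\|\delta H_0\|/\beta$. Taylor's formula now yields the stated expansion, with $F$ the matrix of $I+\beta^{-1}V'(H)$.

To compute $V'(H)$, let $U$ be the derivative of $W^*$ in a direction $\Delta$. Differentiating $(WH-Y)H^\top+n\lambda_WW=0$ gives

$$
U=-\mathcal J(\Delta)(HH^\top+n\lambda_WI)^{-1}.
$$

Differentiating (7) gives

$$
V'(H)\Delta=-\lambda_H\Delta-W^\top W\Delta-\big[U^\top(WH-Y)+W^\top UH\big].
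$$

The bracket is the adjoint of $\mathcal J$ applied to $U$. Substituting for $U$ and vectorizing gives the formula for $F$. ∎

## Appendix D. Proof of Theorem 5.2

The input $H_0$ minimizes both $\mathcal L$ and the proximity term, so $H=H_0$. Put $c=\sqrt{\lambda_H\lambda_W}$ and $s=\sqrt{\lambda_W/\lambda_H}$. By Theorem 2.1, $D=0$ and $X=\sqrt{(1-c)s}\,R$, where $R=[r_1,\dots,r_K]$ has orthonormal columns. Thus

$$
X^\top X+\lambda_WI=sI,\qquad W^\top W=(s^{-1}-\lambda_H)RR^\top .
$$

We linearize (6) at this point. Since $D=0$, the deviation part varies by $-(\lambda_HI+W^\top W)\,\delta D$.

The matrix $G$ depends on $D$ only through $DD^\top$, so to first order we may set $D=0$ in the mean part. Then $GX=\lambda_WX(X^\top X+\lambda_WI)^{-2}$. Using $\lambda_W/s^2=\lambda_H$, the variation of $GX-\lambda_HX$ is

$$
-2\lambda_Ws^{-3}X(X^\top\delta X+\delta X^\top X)=-2\lambda_H(1-c)\,R(R^\top\delta X+\delta X^\top R).
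$$

The $k$th column of $R\,\delta X^\top R$ is $\sum_lr_lr_k^\top\delta x_l$, where $\delta x_l$ is the $l$th column of $\delta X$. With $\Pi:=\frac1n\mathbf 1_n\mathbf 1_n^\top$ and $\tau:=2\lambda_H(1-c)/\beta$, the blocks of $I+\beta^{-1}V'(H)$ are therefore

$$
\begin{aligned}
F_{k,l}&=-\tau\,\Pi\otimes r_lr_k^\top\qquad(k\ne l),\\
F_{k,k}&=I-\beta^{-1}(I_n-\Pi)\otimes(\lambda_HI+W^\top W)-\tau\,\Pi\otimes(RR^\top+r_kr_k^\top).
\end{aligned}
$$

The first matrix has rank one and singular value $\tau$. The second is symmetric, and its two Kronecker terms act on orthogonal subspaces. Its eigenvalues are

$$
1-\frac{m}{\beta s},\qquad m\in\{1,\ c,\ 4c(1-c),\ 2c(1-c),\ 0\}.
$$

All of them occur, because $n\ge2$ and $d>K\ge2$. Every listed $m$ lies in $[0,1]$, and $\beta s>1$. Hence $F_{k,k}$ is positive definite, with largest eigenvalue $1$ and smallest eigenvalue $1-1/(\beta s)$. ∎
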